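# The Diffusion Equation Method Finds the Global Minimum in Distance Geometry with Complete, Mildly Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion equation method smooths a cost function by the heat equation and traces a minimum back as the smoothing is removed. We prove that it finds the global minimum of the distance geometry cost function of Moré and Wu when all pairwise distances are given. The $n$ atoms may have any full-dimensional arrangement in $\mathbb R^d$. Each squared distance may carry an arbitrary error of size up to $\sigma^2/(90(d+1))$, where $\sigma^2$ is the variance of the arrangement in its thinnest direction. Under these assumptions the global minimum of the smoothed function is unique up to rigid motion, never jumps, and is separated in value from all other minima. Any descent method that stops at second-order stationary points follows it. The total work is polynomial in $n$, the aspect ratio and the number of digits required. No extra dimension or informed starting point is used, although the cost function can have exponentially many non-global minima. Uniqueness can fail when the errors reach $3\sigma^2$.

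**Key words:** diffusion equation, distance geometry, global optimization, smoothing method, stress matrix

## 1. Introduction

The diffusion equation method of Piela, Kostrowicki and Scheraga [13] was designed for molecular conformation problems. It evolves the cost function under the heat equation until a single minimum remains. A reversing procedure then lowers the diffusion time in small steps, with a local search after each step.

Lau and Kwong [9] identified the weakness of this approach. The minimum shifts during smoothing, and no useful condition was known under which the procedure returns to the global minimum. They changed the equation so that global minima stay in place, but their equation is nonlinear and its solutions are hard to compute. This leaves open whether the linear method can be trusted on the problems for which it is used.

We answer this question for one such problem. Given measured squared distances $D_{ij}$ between $n$ atoms, one seeks positions $x_1,\dots,x_n\in\mathbb R^d$ minimizing

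$$f(X)=\sum_{i,j=1}^n\big(|x_i-x_j|^2-D_{ij}\big)^2. \tag{1}$$

Moré and Wu [12] applied Gaussian smoothing to this function, allowing some terms to be missing, and found it much more reliable than multistart local search. Their evidence was experimental; see [10] for a survey. In multidimensional scaling, (1) is called the s-stress [17]. For arbitrary data its minimization is NP-hard, already for $d=1$ [4].

We show that the reversing procedure succeeds for every full-dimensional arrangement of the atoms, provided all distances are given and their errors are small relative to the thickness of the arrangement. The minimum does shift, and by the whole size of the molecule, since heavy smoothing collapses all atoms to one point. However, it shifts continuously, and no other minimum approaches it.

General analyses of Gaussian continuation either bound the final cost without proving optimality [11], or assume that each smoothed minimum lies in a strongly convex region around the next [7]. Success of smoothing has been proved in special settings, such as univariate quartics under Steklov smoothing [2] and a random tensor model [1].

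For (1), Song et al. [16] and Criscitiello et al. [6] showed that non-global minima occur even with exact and complete data. The latter authors proved that such minima disappear if the atoms may move in sufficiently many additional dimensions. Their counterexamples rule out a theorem of that type in dimension $d$ itself. Recovery theorems for nonconvex methods such as [15] allow randomly missing distances, but require incoherence and a special initialization. To our knowledge, the present result is the first global convergence theorem for the method of Moré and Wu.

We do not treat missing distances, for which the general problem is NP-hard even with exact data (see [10, 12]). Also, exact and complete data can be handled by an eigenvalue decomposition. In that case the news is that smoothing succeeds. With errors, the decomposition no longer gives the minimum of (1), whereas the reversing procedure does.

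Section 2 computes the smoothed function and describes the mechanism. Section 3 proves the main results on its minima and gives examples. Section 4 analyzes the reversing procedure, and Section 5 concludes. The examples are verified in Appendix A.

## 2. Heat Diffusion as Prestress

Let $X$ be the $n\times d$ matrix with rows $x_i^{\mathsf T}$. Convolution with the heat kernel solves $u_t=\Delta u$, $u(0,\cdot)=f$. It gives $u(t,X)=\mathbb E f(X+\sqrt{2t}\,G)$, where $G$ has independent standard normal entries.

For $i\ne j$, the vector $x_i-x_j$ receives Gaussian noise of covariance $4tI$. Put $q=|x_i-x_j|^2$. The perturbed squared length has mean $q+4dt$ and variance $16tq+32dt^2$. Hence, as in [12], $u(t,\cdot)$ differs by a constant from

$$F_\tau(X)=\sum_{i,j=1}^n\big(|x_i-x_j|^2-D_{ij}+\tau\big)^2,\qquad \tau=4(d+2)t. \tag{2}$$

We use $\tau$ as the smoothing parameter.

Think of each term as a spring. Smoothing reduces every squared rest length by $\tau$. In general the shortened springs cannot all be at rest, so the molecule carries an internal stress. We will show that, when $\tau$ dominates the measurement errors, this stress holds the molecule flat. Even if the atoms may move in arbitrarily many dimensions, the best configuration uses at most $d$ of them.

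Without a limit on dimension, the problem is strictly convex in the squared distances, so its solution cannot jump. This argument stops working when $\tau$ falls to the level of the errors. By then the molecule has unfolded in all $d$ directions, and its thickness protects it instead.

## 3. Theoretical Study

We first state the assumptions and collect some facts on stress matrices. We then prove the main results and illustrate them with three examples.

### 3.1. PROBLEM FORMULATIONS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The vector of ones is $\mathbf 1$, and $J=I-\mathbf 1\mathbf 1^{\mathsf T}/n$.

The function $F_\tau$ is invariant under rigid motions, among which we count reflections. We therefore take all configurations to be **centered**, meaning $X^{\mathsf T}\mathbf 1=0$. On centered configurations $F_\tau$ is coercive and attains its minimum. The **Gram matrix** of $X$ is $Y=XX^{\mathsf T}$, and $\mu(X)$ denotes the smallest eigenvalue of $X^{\mathsf T}X$.

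The data matrix $D$ is symmetric and nonnegative, with zero diagonal and largest entry $M$. We write

$$D_{ij}=|z_i-z_j|^2+N_{ij},\qquad |N_{ij}|\le\nu,$$

where $Z\in\mathbb R^{n\times d}$ is an unknown centered configuration. Its **thickness** $\sigma$ is defined by $\sigma^2=\mu(Z)/n$. Our assumption is

$$\text{(A)}\qquad \sigma>0\quad\text{and}\quad \nu\le\frac{\sigma^2}{90(d+1)}.$$

Put $\tau_*=\sigma^2/30$, so that (A) gives $\tau_*\ge3(d+1)\nu$. The average of $|z_i-z_j|^2$ is at least $2d\sigma^2$, so (A) also gives $M\ge\sigma^2$.

We compare configurations by

$$\rho(X,X')=\Big(\sum_{i,j}\big(|x_i-x_j|^2-|x_i'-x_j'|^2\big)^2\Big)^{1/2},$$

which vanishes exactly when they differ by a rigid motion. The **excess** of $X$ is $\mathcal E_\tau(X)=F_\tau(X)-\min F_\tau$.

For $\beta\ge0$, we call $X$ **$\beta$-stationary** for $F_\tau$ if

$$\|\nabla F_\tau(X)\|_F^2\le\beta^3/n\quad\text{and}\quad\nabla^2F_\tau(X)\succeq-\beta I.$$

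Every local minimum is $0$-stationary.

### 3.2. STRESS MATRICES

For symmetric $E$, define $\mathcal K(E)_{ij}=E_{ii}+E_{jj}-2E_{ij}$. If $E\mathbf 1=0$, then

$$J\mathcal K(E)J=-2E,\qquad\text{so}\qquad \|E\|_F\le\tfrac12\|\mathcal K(E)\|_F. \tag{3}$$

Note that $\rho(X,X')=\|\mathcal K(Y'-Y)\|_F$, where $Y'=X'X'^{\mathsf T}$.

To a symmetric $Y$ with $Y\mathbf 1=0$ we associate

$$R=\mathcal K(Y)-D+\tau\mathbf 1\mathbf 1^{\mathsf T},\qquad a=R\mathbf 1,\qquad A=\operatorname{Diag}(a),\qquad S=A-R.$$

Here $R$ is the matrix of residuals, and $S$ is a **stress matrix** in the sense of Connelly [5]. It satisfies $S\mathbf 1=0$. We also use

$$R^0=R+N=\mathcal K(Y-ZZ^{\mathsf T})+\tau\mathbf 1\mathbf 1^{\mathsf T},$$

which satisfies

$$R^0_{ii}=R_{ii}=\tau,\qquad JR^0J=-2(Y-ZZ^{\mathsf T}). \tag{4}$$

Let $\varphi_\tau(Y)=\|R\|_F^2$, so that $F_\tau(X)=\varphi_\tau(XX^{\mathsf T})$. Since $\langle R,\mathcal K(E)\rangle=2\langle S,E\rangle$, we have

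$$\varphi_\tau(Y')-\varphi_\tau(Y)=4\langle S,Y'-Y\rangle+\|\mathcal K(Y'-Y)\|_F^2. \tag{5}$$

It follows that $\nabla F_\tau(X)=8SX$ and

$$\nabla^2F_\tau(X)[V,V]=8\langle S,VV^{\mathsf T}\rangle+2\|\mathcal K(XV^{\mathsf T}+VX^{\mathsf T})\|_F^2.$$

Take $V=vw^{\mathsf T}$ with unit vectors $v$ and $w$, and put $\xi=Xw$. The last matrix then has entries $2(\xi_i-\xi_j)(v_i-v_j)$. Since $(v_i-v_j)^2\le2$ and $\sum_{i,j}(\xi_i-\xi_j)^2=2n|\xi|^2$,

$$\nabla^2F_\tau(X)[V,V]\le8v^{\mathsf T}Sv+32n|Xw|^2. \tag{6}$$

By (5), a critical point with $S\succeq0$ is a global minimum. The next lemma shows that a thick configuration tolerates some negative stress. Related duality certificates for rank constraints appear in [14].

**LEMMA 3.1.** *Suppose that $\mu=\mu(X)>0$ and $S\succeq-\mu I$. Then for every configuration $X'$, with $\rho=\rho(X,X')$,*

$$F_\tau(X')-F_\tau(X)\ge\frac{\rho^2}{2}-\frac{\|\nabla F_\tau(X)\|_F}{\sqrt{8\mu}}\,\rho .$$

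*In particular, $\mathcal E_\tau(X)\le\|\nabla F_\tau(X)\|_F^2/(16\mu)$.*

*Proof.* Let $P$ be the orthogonal projector onto the column space of $X$, and let $Q=I-P$. By the Eckart–Young theorem, $Y$ is a best approximation of rank at most $d$ to $Y+\mu Q$. Thus $\|Y'-Y-\mu Q\|_F^2\ge\|\mu Q\|_F^2$, which means

$$2\mu\langle Q,Y'\rangle\le\|Y'-Y\|_F^2.$$

With (3), this gives

$$4\langle QSQ,Y'-Y\rangle\ge-4\mu\langle Q,Y'\rangle\ge-\rho^2/2.$$

The remainder $S-QSQ=SP+PSQ$ has Frobenius norm at most $\sqrt2\|SP\|_F\le\sqrt{2/\mu}\,\|SX\|_F$. Inserting both bounds into (5) and using (3) proves the inequality. Minimizing its right side over $\rho$ gives the last assertion. □

We also need a necessary condition, obtained by moving one atom. It is a form of the optimality condition for locating a single source from squared ranges [3].

**LEMMA 3.2.** *For arbitrary data $D$, every global minimum $X$ of $F_\tau$ satisfies $a_i\ge\tau-2\mu(X)$ for all $i$.*

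*Proof.* Choose a unit vector $w$ with $|Xw|^2=\mu(X)$, and replace $x_i$ by $x_i+\theta w$. Since $\sum_jR_{ij}(x_i-x_j)=0$, the cost changes by

$$2\theta^2\Big[2(a_i-\tau)+\sum_{j\ne i}\big(\theta+2w^{\mathsf T}(x_i-x_j)\big)^2\Big].$$

The bracket is nonnegative for $\theta\ne0$, and hence for all $\theta$. At $\theta=-2w^{\mathsf T}x_i$ it is at most $2(a_i-\tau)+4\mu(X)$. □

### 3.3. MAIN RESULTS

We begin with the flatness property described in Section 2. It needs no assumption on thickness. Its noiseless case was suggested by the observation in [6] that the inverse of $\mathcal K^*\mathcal K$ is, up to scale, the identity minus a positive map. The proof below uses a trace estimate instead, which tolerates errors of a size independent of $n$.

**PROPOSITION 3.3 (Heavy smoothing).** *Let $\tau>0$ and $\tau\ge3(d+1)\nu$. Let $Y$ minimize $\varphi_\tau$ over all $Y\succeq0$ with $Y\mathbf 1=0$, without restriction on rank. Then $S\succeq0$, $SY=0$, and*

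$$v^{\mathsf T}Sv\ge\tfrac{\tau}{2}|v|^2\quad\text{for all }v\in U:=\{v:\mathbf 1^{\mathsf T}v=0,\ Z^{\mathsf T}v=0\}. \tag{7}$$

*Consequently $\operatorname{rank}Y\le d$.*

*Proof.* By (3) and (5), $\varphi_\tau$ is strongly convex on this cone, so $Y$ exists. The optimality conditions, together with $S\mathbf 1=0$, give $S\succeq0$ and $SY=0$. In particular $a_i=S_{ii}+\tau\ge\tau>0$.

Put $T=\sum_i1/a_i$. By the Cauchy–Schwarz inequality, every $v$ satisfies

$$|v^{\mathsf T}Nv|\le\nu\Big(\sum_i|v_i|\Big)^2\le\nu T\,v^{\mathsf T}Av. \tag{8}$$

To bound $T$, consider $B=A^{-1/2}R^0A^{-1/2}$. By (4), its trace is $\tau T$. Also by (4), $v^{\mathsf T}R^0v=-2v^{\mathsf T}Yv\le0$ on $U$. Since $U$ has codimension at most $d+1$, the matrix $B$ has at most $d+1$ positive eigenvalues. Each is at most $1+\nu T$, because

$$R^0=A-S+N\preceq(1+\nu T)A.$$

Therefore $\tau T\le(d+1)(1+\nu T)$. With $\tau\ge3(d+1)\nu$, this yields $\nu T\le1/2$.

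For $v\in U$ we now obtain from (8)

$$v^{\mathsf T}Sv=v^{\mathsf T}Av-v^{\mathsf T}R^0v+v^{\mathsf T}Nv\ge\tfrac12v^{\mathsf T}Av\ge\tfrac\tau2|v|^2.$$

Finally, the range of $Y$ lies in $\mathbf 1^\perp\cap\ker S$, so it meets $U$ only at zero. Since $U$ has codimension at most $d$ in $\mathbf 1^\perp$, the rank of $Y$ is at most $d$. □

For small $\tau$, the errors may make the solution of the convex problem have rank greater than $d$. We therefore study the minimum in dimension $d$ directly.

**PROPOSITION 3.4 (Light smoothing).** *Assume (A), and let $0\le\tau\le\tau_*$. Every global minimum $X$ of $F_\tau$ satisfies*

$$\mu(X)\ge\tfrac{39}{40}n\sigma^2\qquad\text{and}\qquad S\succeq-\tfrac14n\sigma^2I.$$

*Proof.* Put $\eta=n\sigma^2/20$. By (A), $n(\tau+3\nu)\le\eta$. Comparison with $Z$ gives $\|R\|_F\le n(\tau+\nu)$. Using (4), we obtain

$$\|R\|\le\eta,\qquad \|R^0\|+n\nu\le\eta,\qquad\|Y-ZZ^{\mathsf T}\|\le\eta/2. \tag{9}$$

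By Weyl's inequality, $|\mu(X)-20\eta|\le\eta/2$. This proves the first claim.

Let $P$ project onto the column space of $X$, which has dimension $d$. On that space $v^{\mathsf T}ZZ^{\mathsf T}v\ge19\eta|v|^2$, by (9). A square matrix and its transpose have the same singular values, so

$$|PZy|^2\ge19\eta|y|^2\quad\text{for all }y\in\mathbb R^d. \tag{10}$$

Fix an index $i$ with $b:=-a_i>0$. We will show that $b\le4\eta$. Let $\Pi=P+\mathbf 1\mathbf 1^{\mathsf T}/n$, and split the $i$th coordinate vector as $e_i=p+q$ with $p=\Pi e_i$. Put $h=|p|^2$. Then $h\ge1/n$, so $|Ne_i|\le\sqrt n\,\nu\le n\nu\sqrt h$.

Since $SX=0$ and $S\mathbf 1=0$, we have $\Pi R=\Pi A$. Hence

$$\Pi R^0e_i=-bp+\Pi Ne_i. \tag{11}$$

By (4), $q^{\mathsf T}R^0q=2|Z^{\mathsf T}q|^2$. Expanding $\tau=e_i^{\mathsf T}R^0e_i$ and using (9) and (11), we get

$$0\le\tau=2p^{\mathsf T}R^0e_i-p^{\mathsf T}R^0p+q^{\mathsf T}R^0q\le2(\eta-b)h+2|Z^{\mathsf T}q|^2. \tag{12}$$

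Again by (4), $PR^0q=2PZZ^{\mathsf T}q$. On the other hand, (9) and (11) give

$$|PR^0q|\le|\Pi R^0e_i|+|R^0p|\le(b+\eta)\sqrt h.$$

Thus (10) yields $|Z^{\mathsf T}q|^2\le(b+\eta)^2h/(76\eta)$. Substituting into (12),

$$b\le\eta+\frac{(b+\eta)^2}{76\eta}. \tag{13}$$

This inequality forces $b$ to be either small or large, and Lemma 3.2 excludes the second case. Indeed, the lemma gives $b\le2\mu(X)\le41\eta$, so $(b+\eta)/(76\eta)<3/5$. Then (13) gives $b\le\eta+\frac35(b+\eta)$, that is, $b\le4\eta$.

We conclude that $S=A-R\succeq-5\eta I$. □

The two propositions together cover every diffusion time.

**THEOREM 3.5 (The global minimum never jumps).** *Assume (A). For each $\tau\ge0$, the function $F_\tau$ has a global minimum $X_\tau$ that is unique up to rigid motion. For all configurations $X$ and all $\tau,\tau'\ge0$,*

$$\mathcal E_\tau(X)\ge\tfrac12\rho(X,X_\tau)^2, \tag{14}$$

$$\rho(X_\tau,X_{\tau'})\le2n|\tau-\tau'|, \tag{15}$$

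$$\sqrt{\mathcal E_{\tau'}(X)}\le\sqrt{\mathcal E_\tau(X)}+2n|\tau-\tau'|. \tag{16}$$

*Proof.* For $\tau>\tau_*$, factor the matrix of Proposition 3.3 as $X_\tau X_\tau^{\mathsf T}$ with $X_\tau\in\mathbb R^{n\times d}$. Then (5) shows that $X_\tau$ is a global minimum and gives (14). For $\tau\le\tau_*$, take any global minimum $X_\tau$. Proposition 3.4 allows us to apply Lemma 3.1 at $X_\tau$, which again gives (14). Uniqueness follows from (14).

Put $\delta=|\tau-\tau'|$. Up to a constant, $F_{\tau'}-F_\tau$ equals $2(\tau'-\tau)\sum_{i,j}|x_i-x_j|^2$. It is therefore $2n\delta$-Lipschitz with respect to $\rho$. Adding (14) for the pairs $(\tau,X_{\tau'})$ and $(\tau',X_\tau)$ gives

$$\rho(X_\tau,X_{\tau'})^2\le2n\delta\,\rho(X_\tau,X_{\tau'}),$$

which is (15). The same Lipschitz bound, followed by (14) and (15), gives

$$\mathcal E_{\tau'}(X)\le\mathcal E_\tau(X)+2n\delta\,\rho(X,X_{\tau'})\le\mathcal E_\tau(X)+2n\delta\Big(\sqrt{2\mathcal E_\tau(X)}+2n\delta\Big).$$

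This implies (16). □

A continuous path is useful only if local search cannot stop at another minimum nearby. Define

$$g(\tau)=\frac{\max\{\tau,\tau_*\}}{12\sqrt n}.$$

**THEOREM 3.6 (Gap above the global minimum).** *Assume (A). Let $0\le\tau\le M$, and let $X$ satisfy $\sqrt{\mathcal E_\tau(X)}\le g(\tau)$. Then:*

1. *$\|X\|_F^2\le2nM$.*
2. *If $\tau\le\tau_*$, then $\mathcal E_\tau(X)\le\|\nabla F_\tau(X)\|_F^2/(8n\sigma^2)$.*
3. *If $X$ is $\beta$-stationary with $0\le\beta\le\tau_*/4$, then $\mathcal E_\tau(X)\le9\beta nM$.*

*In particular, every non-global local minimum of $F_\tau$ has excess greater than $g(\tau)^2$.*

*Proof.* We have $F_\tau(0)\le n^2M^2$ and $g(\tau)\le M$, so $\|R\|_F\le2nM$. Hence

$$2n\|X\|_F^2=\sum_{i,j}(R_{ij}+D_{ij}-\tau)\le3n^2M.$$

This proves part 1, which also applies to $X_\tau$.

Let $Y_\tau$ and $S_\tau$ be the Gram and stress matrices of $X_\tau$, and put $\gamma=\max\{\tau,\tau_*\}$. By (14), $\rho(X,X_\tau)\le\gamma/(8\sqrt n)$. Therefore

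$$\|S-S_\tau\|\le(\sqrt n+1)\rho(X,X_\tau)\le\gamma/4,\qquad\|Y-Y_\tau\|\le\gamma/16. \tag{17}$$

Suppose first that $\tau\le\tau_*$. Proposition 3.4 and (17) give $\mu(X)\ge n\sigma^2/2$ and $S\succeq-\frac12n\sigma^2I$. Lemma 3.1 now proves part 2. Part 3 follows in this case because $\beta\le\sigma^2\le M$.

Now let $\tau>\tau_*$. It suffices to treat $\beta>0$, since the case $\beta=0$ follows by a limit. By (7) and (17), $v^{\mathsf T}Sv\ge\frac\tau4|v|^2$ on $U$. So the restriction of $S$ to $\mathbf 1^\perp$ has at most $d$ eigenvalues below $\tau/4$.

We claim that $S\succeq-\beta I$. Suppose instead that a unit eigenvector $v$ has eigenvalue below $-\beta$. Then $v\perp\mathbf 1$. The eigenvectors in $\mathbf 1^\perp$ with eigenvalues in $(-\beta,\beta)$ therefore span a space of dimension at most $d-1$. Choose a unit vector $w\in\mathbb R^d$ such that $Xw$ is orthogonal to that space. Then

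$$\beta^2|Xw|^2\le|SXw|^2\le\beta^3/(64n).$$

By (6), the second derivative of $F_\tau$ in the direction $vw^{\mathsf T}$ is less than $-8\beta+\beta/2$. This contradicts $\beta$-stationarity and proves the claim.

Finally, (5) with $Y'=Y_\tau$ and part 1 give

$$\mathcal E_\tau(X)\le4\beta\|X_\tau\|_F^2+4\|SX\|_F\|X\|_F\le8\beta nM+\beta\sqrt{\beta M/2}\le9\beta nM.\qquad\square$$

### 3.4. EXAMPLES

The first two examples show that smoothing overcomes a real difficulty within the class (A). The third shows that the error bound in Theorem 3.5 is optimal up to a factor of order $d$. The proofs are in Appendix A.

**PROPOSITION 3.7.**

1. *For each $d$ there is $c>0$ such that, for infinitely many $n$, some exact data give $f$ at least $2^{cn}$ non-global local minima, no two related by a rigid motion. These data have $\sigma>0$, and $M/\sigma^2$ is bounded in terms of $d$.*
2. *Let $d=1$ and $n\ge10^4$. Take exact data from $k=\lfloor n/10^4\rfloor$ atoms at $10$ and $n-k$ atoms at $0$. Start the gradient flow of $f$ from independent uniform points of $[-1,1]$. It converges to a global minimum with probability at most $2e^{-n/32}+2(7/8)^k$.*
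3. *For each $d$ there are data with $\nu=3\sigma^2>0$ for which $f$ has two global minima not related by a rigid motion.*

## 4. A Solution Method for the Distance Problem

The method is the original reversing procedure. Only the step sizes need to be specified, and the local search may be chosen freely.

### 4.1. THE REVERSING PROCEDURE

At $\tau=M$ every term of (2) is convex, and $X=0$ is a global minimum. Choose a schedule $M=\tau_0>\tau_1>\dots>\tau_K=0$ with

$$\tau_{k-1}-\tau_k\le\frac{\tau_k+\tau_*}{100\,n^{3/2}}. \tag{18}$$

Letting $\tau_k+\tau_*$ decrease geometrically achieves this with $K=O\big(n^{3/2}\log(2M/\sigma^2)\big)$. Choose also a tolerance

$$0\le\beta\le\frac{\tau_*^2}{(72n)^2M}. \tag{19}$$

Set $X^0=0$. For $k=1,\dots,K$, let $X^k$ be **any** $\beta$-stationary point of $F_{\tau_k}$ such that $F_{\tau_k}(X^k)\le F_{\tau_k}(X^{k-1})$.

**THEOREM 4.1 (Global convergence).** *Under (A), (18) and (19), every iterate satisfies $\mathcal E_{\tau_k}(X^k)\le9\beta nM$. In particular, if each search returns a local minimum, then each $X^k$ is a global minimum of $F_{\tau_k}$, and $X^K$ is a global minimum of $f$.*

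*Proof.* The claim holds for $k=0$. Suppose it holds for $k-1$. By (19),

$$\sqrt{\mathcal E_{\tau_{k-1}}(X^{k-1})}\le\frac{\tau_*}{24\sqrt n}\le\frac{g(\tau_k)}2.$$

By (18), $2n(\tau_{k-1}-\tau_k)\le g(\tau_k)/2$. The descent condition and (16) therefore give

$$\sqrt{\mathcal E_{\tau_k}(X^k)}\le\sqrt{\mathcal E_{\tau_k}(X^{k-1})}\le g(\tau_k).$$

Part 3 of Theorem 3.6 completes the induction. The last assertion is the case $\beta=0$. □

**COROLLARY 4.2.** *Under (A), for $0<\varepsilon<1$, the reversing procedure can be implemented so that it finds $X$ with $f(X)\le\min f+\varepsilon M^2$ in a number of arithmetic operations polynomial in $n$, $M/\sigma^2$ and $\log(1/\varepsilon)$.*

*Proof.* Rescale so that $M=1$, and note that $d<n$. The $d$th largest eigenvalue of $-JDJ/(2n)$ lies within $\nu/2$ of $\sigma^2$. We can therefore compute a lower bound for $\tau_*$ that is correct within a factor of two. Using it in place of $\tau_*$ preserves (18) and (19). Take the largest $\beta$ so allowed.

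By the proof of Theorem 4.1, every point visited by a descent method satisfies the hypothesis of Theorem 3.6. All these points lie in the ball $\|X\|_F^2\le2n$. Within distance one of this ball, the first three derivatives of $F_\tau$ are bounded by some $H\ge1$ polynomial in $n$.

Use the following standard search, recentering after each step. If the gradient test for $\beta$-stationarity fails, take the step $-\nabla F_\tau/H$. It lowers the cost by at least $\|\nabla F_\tau\|_F^2/(2H)$. Otherwise, an approximate eigenvalue computation either verifies the Hessian test or finds a unit direction of curvature at most $-\beta/2$. A step of length $\beta/H$ in that direction, with the appropriate sign, lowers the cost by at least $\beta^3/(12H^2)$. Thus each of the $K$ searches ends after polynomially many steps.

Finally, continue with gradient steps at $\tau=0$. By part 2 of Theorem 3.6, each step multiplies the excess by at most $1-4n\sigma^2/H$. □

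### 4.2. DISCUSSIONS

*Remark 4.1.* The continuous version of the method also succeeds under (A). Let $X(\tau)$, $0\le\tau\le M$, be any continuous path of local minima of $F_\tau$. Its excess is continuous in $\tau$, and vanishes at $\tau=M$ by convexity. By Theorem 3.6, the excess takes no value in $(0,g(0)^2]$. Hence the whole path consists of global minima.

*Remark 4.2.* Thickness is needed only to remove the last part of the smoothing. Without (A), choose any $\tau_*\in(0,M]$ with $\tau_*\ge3(d+1)\nu$. The proofs based on Proposition 3.3 apply unchanged for $\tau\ge\tau_*$. With exact local searches, the procedure stopped at $\tau_*$ therefore returns the global minimum of $F_{\tau_*}$. Comparison with $Z$ gives $\rho(X_{\tau_*},Z)\le2n(\tau_*+\nu)$. So the root mean square error of the recovered squared distances is at most $2(\tau_*+\nu)$, even for a flat molecule.

## 5. Conclusion

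For distance geometry with complete data and errors satisfying (A), the linear heat equation is a provably correct smoothing method. It moves the global minimum along a Lipschitz path, separated in value from every other minimum. Local descent follows this path in the physical dimension, with work polynomial in the number of atoms and the aspect ratio.

The main reason is that smoothing creates a stress which prevents the molecule from using additional dimensions. Our proof of this uses all pairwise distances, through (3) and (4). It remains open which patterns of missing distances preserve the property.

## Appendix A. Proof of Proposition 3.7

### A.1. EXPONENTIALLY MANY MINIMA

As in the counterexamples of [6], we trap atoms on the wrong side of a thin body. Let $e_1,\dots,e_d$ now denote the coordinate vectors of $\mathbb R^d$. The body consists of $L$ atoms at each of the $2d$ points $\pm3\sqrt d\,e_l$ ($l<d$) and $\pm\sqrt d\,e_d$. Add $2k$ atoms at $3e_d$, and split them into two groups of $k$. Put $\alpha=k/(2dL)$.

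First restrict $f$ to configurations that are constant on each of the $2d+2$ groups. Write $y$ for the positions of the body groups, and $p,q$ for those of the other two. Then

$$\frac{f}{(2dL)^2}=\Phi(y)+2\alpha\big(W(y,p)+W(y,q)\big)+2\alpha^2|p-q|^4,$$

where $\Phi$ and $W$ do not depend on $k$ or $L$. At the true body position $y_0$,

$$W(y_0,x)=(|x|^2-9)^2+36\sum_{l<d}x_l^2+4(x_d-3)^2.$$

This function has critical points at $3e_d$ and $-2e_d$. The Hessians there are $\operatorname{Diag}(72,\dots,72,80)$ and $\operatorname{Diag}(52,\dots,52,20)$.

A complete framework that spans $\mathbb R^d$ is infinitesimally rigid. Thus $\Phi$ has positive definite Hessian at $y_0$ on a slice transversal to rigid motions. On that slice, apply the implicit function theorem to the critical point equations, after dividing those for $p$ and $q$ by $\alpha$. For small $\alpha>0$ we obtain a critical point within $O(\alpha)$ of $(y_0,3e_d,-2e_d)$. Its Hessian has the form

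$$\begin{pmatrix}H_0+O(\alpha)&O(\alpha)\\O(\alpha)&\alpha H_1+O(\alpha^2)\end{pmatrix},\qquad H_0,H_1\succ0,$$

and is positive definite for small $\alpha$.

By permutation symmetry, this point is also critical for the unrestricted $f$. The full Hessian splits into perturbations constant on each group and perturbations with zero mean on each group. On the latter it acts atom by atom, through a $d\times d$ matrix that depends only on the group.

After division by $4dL$, these matrices depend only on $\alpha$. As $\alpha\to0$, they converge to the two Hessians of $W$ above and, for a body group at $z$, to

$$8\big(zz^{\mathsf T}+\operatorname{Diag}(9,\dots,9,1)\big).$$

All these limits are positive definite. So for small $\alpha$ the point is a local minimum of $f$. It is not global, because $p\ne q$.

Fix a sufficiently large integer ratio $L/k$ and let $k$ grow. There are $\binom{2k}{k}\ge2^k$ ways to choose the atoms placed at $p$. They share the same full-dimensional body, so no two are related by a rigid motion. The number $n$ is proportional to $k$, and $M/\sigma^2$ is constant. □

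### A.2. RANDOM STARTS

Let $O$ be the set of atoms whose true position is $10$, and put $\alpha=k/n\le10^{-4}$. The flow preserves the centroid, which we take as origin.

We have $\|D\|_F\le\sqrt2\,n$, and initially $\|\mathcal K(Y)\|_F\le4n$. Since $f$ decreases, $\|\mathcal K(Y)\|_F<7n$ at all times. As $\sum_{i,j}(x_i-x_j)^4\ge2n\sum_jx_j^4$, it follows that

$$\Big(\frac1n\sum_jx_j^4\Big)^{1/4}\le\frac94.$$

After rescaling time, an atom $i\in O$ obeys

$$\dot x_i=-\frac1n\sum_j(x_i-x_j)^3+100\Big((1-\alpha)x_i+\frac1n\sum_{j\in O}x_j\Big).$$

At $x_i=1/2$, the first term has magnitude at most $(11/4)^3<21$. By Hölder's inequality, the second is at least $100\big(\frac{1-\alpha}2-\frac94\alpha^{3/4}\big)>49$. So an atom of $O$ that starts above $1/2$ stays there, and likewise below $-1/2$.

At a global minimum all atoms of $O$ coincide. The flow therefore fails whenever, in the original coordinates, the initial centroid lies in $[-1/4,1/4]$ and $O$ has atoms in both $(3/4,1]$ and $[-1,-3/4)$. By Hoeffding's inequality, this event has probability at least $1-2e^{-n/32}-2(7/8)^k$. □

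### A.3. LARGER ERRORS

Take a finite set in $\mathbb R^d\setminus\{0\}$ that spans $\mathbb R^d$ and is symmetric about the origin. Repeat each point $L$ times, and add atom $1$ at the origin. Put $N_{1j}=N_{j1}=3\sigma^2$ for $j\ne1$, and let all other errors vanish. As $L\to\infty$, $\sigma$ tends to a positive limit.

Let $X$ be a global minimum of $f$. Then $\|R\|_F\le\|N\|_F=O(\sqrt n)$, so (4) gives $\|Y-ZZ^{\mathsf T}\|_F=O(\sqrt n)$. In particular $\mu(X)=n\sigma^2+O(\sqrt n)$.

Suppose that $X$ is unique up to rigid motion. The permutation that exchanges opposite atoms and fixes atom $1$ preserves $D$, so it commutes with $Y$. The columns of $Z$ are odd under this permutation. For large $L$, the restriction of $Y$ to the odd vectors therefore already has rank $d$. Hence $Y$ vanishes on the even vectors, and $x_1=0$.

Since $Y-ZZ^{\mathsf T}$ has rank at most $2d$, we obtain

$$a_1=\operatorname{tr}(Y-ZZ^{\mathsf T})-3(n-1)\sigma^2=-3n\sigma^2+O(\sqrt n).$$

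For large $L$ this contradicts Lemma 3.2. □
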